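# On the number of variables in exact penalty functions that preserve the local minimizers of discrete programming problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Discrete programming problems; Exact and smooth penalty function; Continuous formulation; Higher-order critical points; Search engine advertisements

**Abstract.** We ask how many continuous variables a penalty function needs in order to have exactly the local minimizers of a discrete problem. Discrete local optimality refers to a finite connected neighbourhood graph of maximum degree $\Delta$. The penalty function must be coercive and affine in the objective, and it must work for every objective without ties between neighbours. We prove that three variables always suffice, with a polynomial penalty function. Two variables suffice, among continuous functions, if and only if the graph is planar. The price of few variables is degenerate saddle points, and we quantify it. If derivatives up to an even order $k\ge4$ must detect every saddle point, the least number of variables differs from $(k!\,\Delta)^{1/k}$ by at most $k$. Order two is exceptional and needs exactly $\Delta$ variables when $\Delta\ge3$. We apply the results to mixed problems without coupling constraints and to search engine advertising.

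## 1. Introduction

Design and allocation problems often contain variables that range over a finite set. A component is chosen from a catalogue, or an advertiser is assigned to a position on a results page. Since enumeration is expensive, one often replaces such variables by continuous ones and removes the resulting constraints with an exact penalty function. A local method for unconstrained optimization can then be applied.

Ma and Zhang [11] follow this approach for nonlinear mixed discrete programs. They use the formulation of Yu, Teo and Bai [15], which replaces a variable with $J_i$ values by $J_i$ continuous variables under linear and quadratic constraints. They then add one variable through a penalty function of Huyer–Neumaier type [5]. One reason they give for choosing this formulation is that it does not increase the number of local optima.

The feasible values of the new variables are isolated, however. In a purely discrete problem, every feasible point is therefore a local minimizer of the reformulation. Preserving local optima becomes a real requirement when discrete optimality is defined by a neighbourhood, such as changing one variable or exchanging two advertisers. This leads to our question.

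*How many continuous variables does an exact penalty function need in order to have precisely the local minimizers of the discrete problem?*

Equivalence of global minimizers is well understood; see Lucidi and Rinaldi [10], and Karalias et al. [6] for extensions that are linear in the objective. The closest local result known to us is due to Banerjee, Mahapatra and Chaudhury [2]. For Ising objectives, they obtain a polynomial on a box, with one variable per spin, whose local minimizers are the one-flip local minimizers. Levin, Kileel and Boumal [8] study the landscapes of smooth parametrizations. Their analysis of the sphere-to-simplex map covers a variable with $J$ values in dimension $J-1$. Sontag [13] and Nie and Zhong [12] construct polynomials with prescribed minimizers, but without an objective. We know of no published determination of the least dimension.

We treat arbitrary connected neighbourhoods and arbitrary objectives without ties between neighbours. For one variable with $J\ge5$ mutually neighbouring values, the least number of variables is three. If the Hessian must detect every saddle point, it is $J-1$. If fourth derivatives may be used, it falls to $(24J)^{1/4}+O(1)$. These are existence results: the penalty functions involve all values of the objective, and we make no claim about the cost of evaluating them.

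Section 2 states the results. Section 3 constructs the penalty function, and Section 4 proves its exactness. Section 5 gives the lower bounds, and Section 6 the applications.

## 2. Continuous formulations and main results

Let $G=(V,E)$ be a finite connected simple graph with $|V|\ge2$ and maximum degree $\Delta$. Its vertices are the feasible points, and its edges join neighbours. For $f\in\mathbb R^V$, consider
$$\min_{v\in V} f_v. \tag{P}$$
We call $f$ *tie-free* if $\operatorname{gap}f:=\min_{uv\in E}|f_u-f_v|>0$, and we write $\operatorname{osc}f=\max f-\min f$. A vertex $v$ is a *discrete local minimizer* if $f_v\le f_u$ for all its neighbours $u$.

**Definition 2.1.** A *formulation in $d$ variables* consists of distinct points $z_v\in\mathbb R^d$ and continuous functions $F_\sigma(\cdot\,;f):\mathbb R^d\to\mathbb R$, $\sigma>0$, that are affine in $f$ and satisfy $F_\sigma(z_v;f)=f_v$.

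It is *faithful* if, for every tie-free $f$ and all sufficiently large $\sigma$, the function $F_\sigma(\cdot\,;f)$ is coercive and its local minimizers are exactly the points $z_v$ with $v$ a discrete local minimizer.

It is *polynomial* if $F_\sigma=\lambda_0+\sum_vf_v\lambda_v+\sigma p$ for fixed polynomials $\lambda_0,\lambda_v$ and $p\ge0$.

Affine dependence on $f$ is the usual structure of an objective plus a penalty. It prevents a formulation from solving (P) in advance. The functions are finite everywhere, unlike those of [5].

Following Anandkumar and Ge [1], we call $z^*$ a *$k$-critical point* of $F$ if $F(z)\ge F(z^*)-o(|z-z^*|^k)$. For $k=2$ and $F\in C^2$, this means $\nabla F(z^*)=0$ and $\nabla^2F(z^*)\succeq0$.

**Definition 2.2.** Let $k\ge2$. A faithful formulation of class $C^k$ is *$k$-faithful* if, for every tie-free $f$ and all sufficiently large $\sigma$, every $k$-critical point is a local minimizer. Let $d_k(G)$ be the least number of variables of a $k$-faithful formulation.

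**Theorem 2.3.**

(i) *There are polynomials $\lambda_v$ and $p\ge0$ on $\mathbb R^3$, depending only on $G$, such that*
$$F_\sigma(z;f)=\sum_{v\in V}f_v\lambda_v(z)+\sigma p(z) \tag{2.1}$$
*is a faithful formulation, and every $\sigma>\operatorname{osc}f$ is sufficiently large. For these $\sigma$, we have $\min_zF_\sigma(z;f)=\min f$ even if $f$ has ties.*

(ii) *A faithful formulation in at most two variables exists if and only if $G$ is planar.*

**Theorem 2.4.**

(i) *For every even $k\ge4$,*
$$\bigl|d_k(G)-(k!\,\Delta)^{1/k}\bigr|\le k .$$
*More precisely, $\binom dk\ge\Delta$ is sufficient for a $k$-faithful formulation in $d$ variables. For every $k\ge2$, a necessary condition is*
$$\binom{d+k-1}{k}+\binom{d+k-2}{k-1}\ge\Delta. \tag{2.2}$$

(ii) *If $\Delta\ge3$, then $d_2(G)=\Delta$.*

(iii) *For fixed $d\ge3$, the least $k$ admitting a $k$-faithful formulation in $d$ variables is $\Theta(\Delta^{1/(d-1)})$, with constants depending only on $d$. For $d=3$, it lies between $\sqrt\Delta-1$ and $2\lceil\sqrt{2\Delta}\,\rceil$.*

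*All upper bounds in this theorem are achieved by polynomial formulations.*

## 3. A polynomial exact penalty function

We represent each edge by a closed algebraic curve, along which the objective is interpolated monotonically between the two ends. The penalty term vanishes exactly on these curves.

Vectors are *independent in degree $j$* if forms of degree $j$ take arbitrary values on them. They are then independent in every higher degree. Any $n$ pairwise nonparallel nonzero vectors are independent in degree $n$, as products of linear forms show.

Fix $d\ge3$ and $k=2r$. For each vertex $v$, choose pairwise nonparallel nonzero vectors $T_v=\{\tau_{e,v}:e\ni v\}\subset\mathbb R^d$ and finitely many forms $g_{v,i}$ vanishing on $T_v$. Assume that (A) holds at all vertices or that (B) does.

**(A)** The set $T_v$ is independent in degree $k$. The $g_{v,i}$ have degree $r$, and their common real zeros are the multiples of the vectors in $T_v$. At each $\tau\in T_v$, their gradients span $\tau^\perp$.

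**(B)** We have $k=2$, and $T_v$ consists of the first $n=\deg v$ coordinate vectors. The $g_{v,i}$ are the forms $z_iz_j$ $(i<j\le n)$ and $z_i$ $(i>n)$.

We call the data *uniform* if every $T_v$ is independent in degree $r$. This is so under (B).

**Proposition 3.1.** *Under (A) or (B), there are polynomials $\lambda_v$ and $p\ge0$ on $\mathbb R^d$ for which (2.1) is $k$-faithful. If the data are uniform, then every $\sigma>\operatorname{osc}f$ is sufficiently large, and $\min F_\sigma=\min f$ for these $\sigma$ and all $f$.*

The proof is completed in Section 4. Put $N=\max\{\Delta,k+1\}$, and let $\mathcal A$ be the ring of real trigonometric polynomials in $\theta$. Set
$$s=\frac{\sin\theta}2,\qquad t=\frac{1-\cos\theta}2,\qquad h_j(t)=\frac{\int_0^t(y-y^2)^{j-1}dy}{\int_0^1(y-y^2)^{j-1}dy}.$$
Then $s^2=t(1-t)$. Both $h_j(t)$ at $\theta=0$ and $1-h_j(t)$ at $\theta=\pi$ are asymptotic to a positive multiple of $s^{2j}$. An element of $\mathcal A$ that vanishes to order $j$ at $0$ and $\pi$ is divisible by $s^j$.

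Choose distinct points $z_v$. Orient each edge, assigning $\theta=0$ to its initial end and $\theta=\pi$ to its terminal end.

**Lemma 3.2.** *There are curves $\gamma_e\in\mathcal A^d$ with the following properties.*

(a) *At each end $v$ of $e$, we have $\gamma_e=z_v+s\tau_{e,v}+O(s^N)$.*

(b) *As functions of $\zeta=e^{i\theta}\in\mathbb C\setminus\{0\}$, the $\gamma_e$ are injective immersions into $\mathbb C^d$. Their images meet one another and the points $z_v$ only at the ends specified in (a).*

(c) *These images have no real points at infinity.*

**Proof.** We choose the curves successively. For $e$ oriented from $u$ to $v$, put
$$\gamma_e=(1-h_N(t))(z_u+s\tau_{e,u})+h_N(t)(z_v+s\tau_{e,v})+s^{2N+1}(c_0+c_1\cos\theta+c_2\sin\theta).$$
Then (a) holds. The highest and lowest Laurent coefficients are multiples of $c_1\mp ic_2$, so (c) holds when $c_1,c_2\in\mathbb R^d$ are linearly independent.

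Let $Y$ consist of the vertices and the earlier complex curves. For (b), we must exclude three events, with $\zeta,\zeta'\ne\pm1$:
$$\gamma_e(\zeta)=y\in Y,\qquad \gamma_e(\zeta)=\gamma_e(\zeta')\ \text{ with }\zeta\ne\zeta',\qquad \gamma_e'(\zeta)=0.$$
Away from $\pm1$, the map $s^{2N+1}(1,\cos\theta,\sin\theta)$ is nonzero, injective and immersive. So for fixed $\zeta,\zeta',y$, each event imposes $d$ independent affine conditions on $(c_0,c_1,c_2)$. In each case the parameters range over a set of complex dimension at most $2<d$. The excluded triples therefore lie in a proper algebraic subset of $\mathbb C^{3d}$, and a generic real triple works. ∎

A nonconstant element of $\mathcal A$ has poles at both $\zeta=0$ and $\zeta=\infty$. Hence $\gamma_e$ is a finite map, and by (b) it is an isomorphism onto a nonsingular algebraic curve. In particular, every element of $\mathcal A$ equals $\phi\circ\gamma_e$ for some real polynomial $\phi$. By injectivity, the real points of the curve form the set $C_e=\{\gamma_e(\theta):\theta\in\mathbb R\}$.

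Put $Z=\bigcup_eC_e$. Let $I$ be the ideal of real polynomials vanishing on $Z$. Let $\mathfrak a_j$ be the ideal of those vanishing to order at least $j$ at every $z_v$.

**Lemma 3.3.** *If every $T_v$ is independent in degree $j$, then the restriction map $\mathfrak a_j\to\bigoplus_es^j\mathcal A$, $\phi\mapsto(\phi\circ\gamma_e)_e$, is surjective.*

**Proof.** After complexification, the target is a finitely generated $\mathbb C[z]$-module. By Nakayama's lemma, it suffices to prove surjectivity modulo the maximal ideal of each point $y\in\mathbb C^d$. The target then has one copy of $\mathbb C$ for each curve through $y$, and the map evaluates $(\phi\circ\gamma_e)/s^j$ there.

If $y$ is not a vertex, there is at most one such curve, and some $\phi\in\mathfrak a_j$ is nonzero at $y$. If $y=z_v$, the values are $\phi_j(\tau_{e,v})$, where $\phi_j$ is the Taylor term of degree $j$ at $z_v$. This form is arbitrary by Hermite interpolation, so the values are arbitrary. Taking real parts completes the proof. ∎

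### 3.1. The objective term

By Lemma 3.3, choose $\Psi_e\in\mathfrak a_k$ that restricts to $s^k$ on $C_e$ and to zero on the other curves. For uniform data, take $\Psi_e=\psi_e^2$, where $\psi_e\in\mathfrak a_r$ restricts to $s^r$ on $C_e$ and to zero on the other curves.

Let $J_v$ be the ideal of polynomials vanishing on all $C_e$ with $v\notin e$ and at all $z_u$ with $u\ne v$. By Lemma 3.2(b), these ideals have no common complex zero. The Nullstellensatz gives $\chi_v\in J_v^N$ with $\sum_v\chi_v=1$.

If $e$ is oriented from $u$ to $v$, then $\chi_u+\chi_v=1$ on $C_e$. Thus $h_r(t)-\chi_v\circ\gamma_e$ is divisible by $s^k$, and we write it as $s^k(b_e\circ\gamma_e)$ with $b_e$ a polynomial. Define
$$\lambda_v=\chi_v+\sum_{e\ni v}\pm\, b_e\Psi_e,$$
with the plus sign at the terminal end and the minus sign at the initial end. Then
$$\sum_v\lambda_v=1,\qquad \lambda_w(z)=\delta_{wv}+O(|z-z_v|^k), \tag{3.1}$$
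and, for $e$ oriented from $u$ to $v$,
$$\lambda_v\circ\gamma_e=h_r(t),\qquad \lambda_u\circ\gamma_e=1-h_r(t),\qquad \lambda_w\circ\gamma_e=0\quad(w\notin e). \tag{3.2}$$
For uniform data, $\nabla\lambda_w$ also vanishes on $C_e$ when $w\notin e$.

### 3.2. The constraint violation

Choose a polynomial that equals $g_{v,i}(z-z_v)+O(|z-z_v|^N)$ at $z_v$ and vanishes to order $N$ at the other vertices. By Lemma 3.2(a), its restrictions to the curves are divisible by $s^N$. By Lemma 3.3, subtracting an element of $\mathfrak a_N$ turns it into a polynomial $\hat g_{v,i}\in I$ with the same expansions.

Let $G_i(z_0,z)$ be real homogeneous generators of the ideal of the projective closure of the complex curves, and let $D=\max\deg G_i$. By Lemma 3.2(c), the polynomial
$$S=\sum_iG_i(1,z)^2|z|^{2(D-\deg G_i)}\in I$$
has a positive definite leading form. Let $\phi_l$ be generators of $I\cap\mathfrak a_N$, and set
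$$q=\sum_{v,i}\hat g_{v,i}^2+\sum_l\phi_l^2+S^{2K}. \tag{3.3}$$
Here $K\ge N$ is so large that $q$ has a positive definite leading form.

The zero set of $q$ is $Z$. At each point of $Z$ other than a vertex, the gradients of the $\phi_l$ span the normal space. Indeed, $Z$ is nonsingular there and $I\mathfrak a_N\subset I\cap\mathfrak a_N$. So the Hessian of $q$ is positive definite in the normal directions.

## 4. Exactness property

The function $q$ may have local minimizers outside $Z$. We remove them by a positive weight. The use of harmonic functions to avoid local minima is familiar from robot path planning [4].

**Lemma 4.1.** *There is a polynomial $\mu>0$ such that $p=\mu q$ has no $2$-critical point outside $Z$, has a positive definite leading form, and has degree greater than that of every $\lambda_v$.*

**Proof.** The gradient inequality of Łojasiewicz [9] gives $|\nabla q|\ge cq^\vartheta$ near $Z$, with $c>0$ and $\vartheta<1$. Hence $|\nabla\log q|\to\infty$ as $z\to Z$.

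Choose $\delta>0$ with $\nabla q\ne0$ on $\{0<q\le2\delta\}$, and a closed ball $B=\{|z|\le R\}$ containing $\{q\le2\delta\}$ in its interior. The set $\Omega=B\cap\{q\ge\delta\}$ has smooth boundary $\Gamma\cup\partial B$, where $\Gamma=\{q=\delta\}$. Since $B$ is connected, every component of $\Omega$ meets $\Gamma$.

Let $H_1$ be harmonic in $\Omega$, equal to $0$ on $\Gamma$ and to $1$ on $\partial B$. Let $H_2$ solve $\operatorname{tr}\nabla^2H_2=-1$ with zero boundary values. By the maximum principle and Hopf's lemma, for small $\varepsilon>0$ the function $H_0=H_1+\varepsilon H_2\ge0$ satisfies
$$\operatorname{tr}\nabla^2H_0<0\ \text{ in }\Omega,\qquad \nabla H_0\cdot\nabla q>0\ \text{ on }\Gamma,\qquad z\cdot\nabla H_0>0\ \text{ on }\partial B.$$
The second inequality persists on $\{\delta\le q\le\delta_1\}$ for some $\delta_1\in(\delta,2\delta)$.

Take a smooth nondecreasing function $\beta$ that is $0$ near $(-\infty,\delta]$ and $1$ near $[\delta_1,\infty)$. Take a smooth function $A$ on $(0,\infty)$ that equals $\log$ near $0$, has $A'>0$ on $(0,\delta_1)$, and is constant on $[\delta_1,\infty)$. Put $H=A(q)+\beta(q)H_0$ on $B\setminus Z$. Where $q<\delta_1$, we have $\nabla H\cdot\nabla q>0$. Elsewhere, $\operatorname{tr}\nabla^2H<0$. So $H$ has no $2$-critical point.

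The function $\tilde\mu=e^H/q$ equals $1$ near $Z$, so it extends smoothly and positively to $B$. The absence of $2$-critical points of $\log\tilde\mu+\log q$ in $B\setminus Z$ survives small $C^2$ perturbations of $\tilde\mu$. Near $Z$ this follows from the blow-up of $|\nabla\log q|$, and elsewhere from compactness.

Approximate $\tilde\mu$ by a polynomial $\mu_0$ that is positive on $B$ and has this property. We may also require $z\cdot\nabla(\mu_0q)>0$ on a shell $R_1\le|z|\le R$, with $Z\subset\{|z|<R_1\}$. Fix $R_2\in(R_1,R)$ and put
$$\mu=\mu_0+(|z|/R_2)^{2m}.$$
On $\{|z|\le R_1\}$, we have $\mu\to\mu_0$ in $C^2$ as $m\to\infty$. On $\{|z|\ge R_1\}$, we have $q\ge c'>0$ and $|z\cdot\nabla q|\le Cq$. Hence, for $m\ge C$,
$$z\cdot\nabla\bigl((|z|/R_2)^{2m}q\bigr)\ge mc'(|z|/R_2)^{2m}.$$
For large $m$, on $\{|z|\ge R\}$ the right side exceeds $|z\cdot\nabla(\mu_0q)|$, and $(|z|/R_2)^{2m}>|\mu_0|$. Thus $\mu>0$ everywhere, and $z\cdot\nabla p>0$ for $|z|\ge R_1$. All assertions follow for large $m$. ∎

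Fix this $p$, and let $F=F_\sigma(\cdot\,;f)$ be given by (2.1). Below, $c$ and $C$ denote positive constants independent of $f$ and $\sigma$.

**Lemma 4.2.** *There are a neighbourhood $U$ of $Z$ and a constant $C$ with the following property. If $f$ is tie-free and $\sigma>C(\operatorname{osc}f)^2/\operatorname{gap}f$, then:*

(a) *every $2$-critical point of $F$ in $U$ is one of the $z_v$;*

(b) *$z_v$ is a local minimizer of $F$ whenever $v$ is a discrete local minimizer.*

*For uniform data, $\sigma>C\operatorname{osc}f$ suffices, and for such $\sigma$ and arbitrary $f$ there is no $2$-critical point in $U\setminus Z$.*

**Proof.** By compactness, it suffices to work near each point of $Z$.

*Step 1: points of an edge other than its ends.* Let the edge be $e=uv$. By (3.2), $\lambda_u>0$ at such a point, and its derivative along $C_e$ is nonzero. Take coordinates $(a,\xi)$ with $a=\lambda_u^{1/k}$ and $C_e=\{\xi=0\}$. Then
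$$F=f_v+a^k\,[\,f_u-f_v+L+\sigma P\,],\qquad L=\sum_{w\ne u,v}(f_w-f_v)\frac{\lambda_w}{\lambda_u},\qquad P=\frac p{\lambda_u}. \tag{4.1}$$
On $\xi=0$ we have $L=P=0$, $\nabla_\xi P=0$ and $\nabla_\xi^2P\succ0$. So, in a fixed small neighbourhood,
$$c|\xi|^2\le P,\qquad c|\xi|^2\le\xi\cdot\nabla_\xi P,\qquad P+|\partial_aP|\le C|\xi|^2,$$
$$|L|+|\partial_aL|+|\xi\cdot\nabla_\xi L|\le C\,|\xi|\operatorname{osc}f. \tag{4.2}$$
At a stationary point, $\xi\cdot\nabla_\xi F=0$ gives $|\xi|\le C\operatorname{osc}f/\sigma$. Consequently
$$a^{1-k}\partial_aF=k(f_u-f_v)+O\bigl((\operatorname{osc}f)^2/\sigma\bigr)\ne0,$$
a contradiction. Also, the bracket in (4.1) is at least $f_u-f_v-C(\operatorname{osc}f)^2/\sigma$.

For uniform data, (4.2) holds with $|\xi|^2$ in place of $|\xi|$. Then $\sigma>C\operatorname{osc}f$ gives $\xi\cdot\nabla_\xi F>0$ for $\xi\ne0$, and the bracket is at least $f_u-f_v$. On $\xi=0$, we have $\partial_aF\ne0$ if $f_u\ne f_v$.

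*Step 2: vertices under (A).* Write $z=z_v+\rho\omega$ with $|\omega|=1$. The functions $\lambda_w/\rho^k$ $(w\ne v)$ and $p/\rho^k$ are smooth in $(\rho,\omega)$ up to $\rho=0$. There,
$$p/\rho^k=\mu(z_v)\sum_ig_{v,i}(\omega)^2.$$
By compactness of the sphere, we may work near one point $(0,\omega_0)$.

If $\omega_0$ is not parallel to a vector of $T_v$, then $p/\rho^k>0$ there. For $\sigma>C\operatorname{osc}f$ and small $\rho>0$, we get $\partial_\rho F>0$ and $F>f_v$.

Suppose $\omega_0$ is parallel to $\tau_{e,v}$, where $e=uv$. The corresponding branch of $C_e$ is a smooth graph $\omega=\omega(\rho)$, and $\lambda_u/\rho^k>0$ at $(0,\omega_0)$ by (3.2). Use the coordinates $a=\rho(\lambda_u/\rho^k)^{1/k}$ and $\xi=\omega-\omega(\rho)$, the difference being taken in a chart of the sphere.

Formula (4.1) holds again, with $L$ and $P$ smooth up to $a=0$. Their vanishing properties on $\xi=0$ extend to $a=0$ by continuity. The gradient condition in (A) gives $\nabla^2_\xi P\succ0$ at the origin. So all conclusions of Step 1 hold for $a>0$. In particular, the bracket is positive when $f_u>f_v$, which proves (b).

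*Step 3: vertices under (B).* Translate $z_v$ to $0$, and let $n=\deg v$. Let $\eta$ be the vector of those $\hat g_{v,i}$ that come from linear forms. Then $((\psi_e)_{e\ni v},\eta)$ are analytic coordinates, and the curves through $0$ are the $\psi_e$-axes.

Let $\mathfrak m$ be the maximal ideal of analytic germs, and $\mathfrak i$ the ideal of germs vanishing on these axes. The latter is generated by the $\eta_i$ and the products $\psi_e\psi_{e'}$, $e\ne e'$. In particular, $\mathfrak i\cap\mathfrak m^3\subset\mathfrak m\mathfrak i$.

If $w\ne v$ is not a neighbour of $v$, the definition of $\lambda_w$ gives $\lambda_w\in\mathfrak i^2$. If $e=uv$, then locally $J_u\subset(\psi_e)+\mathfrak i$. Since $N\ge3$, this gives $\lambda_u\equiv U_e\psi_e^2\pmod{\mathfrak i^2}$ for an analytic germ $U_e$, and $U_e(0)=1$ by (3.2).

Put $y_e=\sqrt{U_e}\,\psi_e$, and let $\kappa$ be the vector of all $\eta_i$ and all $y_ey_{e'}$. The $\hat g_{v,i}$ agree with the entries of $\kappa$ modulo $\mathfrak m\mathfrak i$. Every other polynomial squared in (3.3) lies in $\mathfrak m\mathfrak i$. Hence
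$$F=f_v+\sum_{e=uv}(f_u-f_v)y_e^2+\sigma\mu(0)\,\kappa^\top(\mathrm{Id}+X)\kappa. \tag{4.3}$$
Here $X=X_0+\sum_w\sigma^{-1}(f_w-f_v)X_w$, with fixed analytic symmetric matrices and $X_0(0)=0$.

Let $\varepsilon=1/(5n^2)$. We use two paths, whose velocities and accelerations are $O(|z|)$. In a small neighbourhood and for $\sigma>C\operatorname{osc}f$, the matrix $X$ and its first two derivatives along these paths have norm at most $\varepsilon$. In particular, (4.3) proves (b).

Consider a stationary point outside $Z$, so that $\kappa\ne0$. Differentiating along $(y,(1+\alpha)\eta)$ at $\alpha=0$ gives $2|\eta|^2\le3\varepsilon|\kappa|^2$. Thus $|\eta|^2\le|\kappa|^2/2$. It follows that $n\ge2$ and that some pair of indices, say $1,2$, satisfies $y_1^2y_2^2\ge|\kappa|^2/n^2$.

Now move along $(y_1\sqrt{1+\alpha},\,y_2\sqrt{1-\alpha})$, keeping the other coordinates fixed. The middle term of (4.3) is affine in $\alpha$. At $\alpha=0$ we have $(|\kappa|^2)''=-2y_1^2y_2^2$ and $|\kappa'|,|\kappa''|\le|\kappa|$. Therefore
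$$F''\le\sigma\mu(0)\bigl(-2/n^2+9\varepsilon\bigr)|\kappa|^2<0,$$
so the point is not $2$-critical. Finally, for tie-free $f$, (3.2) excludes stationary points on $Z$ other than the vertices. ∎

**Proof of Proposition 3.1.** Up to an additive constant,
$$F/\sigma=p+\sigma^{-1}\sum_v(f_v-\min f)\lambda_v.$$
Let $\sigma>C\operatorname{osc}f$. By Lemma 4.1, $F$ is coercive and has positive radial derivative outside a fixed ball. On the compact part of that ball outside $U$, the function $F/\sigma$ is, up to the constant, a small $C^2$ perturbation of $p$. So $F$ has no $2$-critical point outside $U$.

Now let $f$ be tie-free and $\sigma$ as in Lemma 4.2. Every $k$-critical point is $2$-critical, and hence is some $z_v$. If $v$ is a discrete local minimizer, then $z_v$ is a local minimizer. Otherwise $v$ has a neighbour $u$ with $f_u<f_v$, and along $C_{uv}$,
$$F=f_v+(f_u-f_v)\bigl(cs^k+o(s^k)\bigr).$$
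Thus $z_v$ is not $k$-critical. This proves $k$-faithfulness.

For uniform data, replace $p$ by $Cp$ to obtain the threshold $\operatorname{osc}f$. For arbitrary $f$, a global minimizer is $2$-critical and so lies in $Z$. There $F$ is a convex combination of values of $f$, so $\min F=\min f$. ∎

**Proof of the upper bounds.** We apply Proposition 3.1 to three choices of data.

*Fixed dimension.* Let $r\ge2$ and $\binom{r+d-2}{d-1}\ge\Delta$. This binomial coefficient is the dimension of the space of forms of degree $r-1$. So we may choose $T_v=\{\tau_j\}$ independent in degree $r-1$, with forms $\ell_j$ of that degree satisfying $\ell_j(\tau_i)=\delta_{ij}$. Let the $g_{v,i}$ be a basis of the forms of degree $r$ vanishing on $T_v$.

The products $\ell_j\nu$, with $\nu$ linear and $\nu(\tau_j)=0$, verify the gradient condition. Suppose $\omega\ne0$ is parallel to no $\tau_j$. Choose a form $g$ of degree $r$ with $g(\omega)\ne0$, and linear forms $\nu_j$ with $\nu_j(\tau_j)=1$ and $\nu_j(\omega)=0$. Then $g-\sum_jg(\tau_j)\ell_j\nu_j$ vanishes on $T_v$ but not at $\omega$.

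Thus (A) holds with uniform data. This proves Theorem 2.3(i) and the upper bounds in Theorem 2.4(iii); for $d=3$, take $r=\lceil\sqrt{2\Delta}\,\rceil$.

*Fixed even order $k\ge4$.* Let $\binom dk\ge\Delta$. Attach new leaves to each $v\in V$ until its degree is exactly $\binom dk$. Give each leaf at $v$ the value $f_v+1$. This extension is affine in $f$, preserves tie-freeness, and does not change the discrete local minimizers. It therefore suffices to treat the enlarged graph.

At a new leaf, use one direction, with the forms from the preceding case. At an original vertex, let $T_v$ consist of all $0$–$1$ vectors with exactly $k$ ones. The squarefree monomials show that $T_v$ is independent in degree $k$.

Put $\bar z=(z_1+\dots+z_d)/k$ and consider the quadrics $z_i(z_i-\bar z)$. A nonzero common zero has all its entries in $\{0,\bar z\}$, and so has exactly $k$ nonzero entries. At a vector $\tau\in T_v$, the linearized equations are $\xi_i=0$ off the support and $\xi_i=\bar\xi$ on it. Their solutions are the multiples of $\tau$. Multiplying the quadrics by all monomials of degree $r-2$ gives forms satisfying (A).

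This proves the sufficient condition in Theorem 2.4(i). Since $\binom dk\ge(d-k+1)^k/k!$ for $d\ge k$, it gives $d_k(G)\le(k!\,\Delta)^{1/k}+k$.

*Order two.* If $d=\Delta\ge3$, use (B). This gives $d_2(G)\le\Delta$. ∎

## 5. Lower bounds on the number of variables

The next argument counts Taylor polynomials at a minimizer, in the spirit of Kuiper's dimension bound for tight immersions [7].

**Proof of the lower bounds in Theorem 2.4.** Take a $k$-faithful formulation and a vertex $v$ of degree $\Delta$, with $z_v=0$. Put $M=4|V|\Delta^2+1$ and
$$\mathcal B=\{f:f_v=0,\ 1\le f_w\le2M+2\text{ for }w\ne v\}.$$
This box lies in the convex hull of finitely many tie-free objectives that vanish at $v$ and are positive elsewhere. So, for each sufficiently large $\sigma$, there is a neighbourhood of $0$ on which
$$F_\sigma(z;f)\ge0\qquad\text{for all }f\in\mathcal B. \tag{5.1}$$

For each neighbour $u$ of $v$, choose $f^u\in\mathcal B$ with $f^u_u=1$ and with distinct entries in $[M+1,M+2]$ outside $\{u,v\}$. Let $\mathbf e_w$ be the unit vectors of $\mathbb R^V$. The objective $f^u-2\mathbf e_u$ is tie-free, and $v$ is not a discrete local minimizer for it.

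Fix one $\sigma$ large enough for all these objectives, and let $\lambda_w$ be the coefficient of $f_w$ in $F_\sigma$. Applying (5.1) to $f^u\pm M\mathbf e_w$ gives, near $0$,
$$F_\sigma(z;f^u)\ge M|\lambda_w(z)|\qquad(w\ne u,v). \tag{5.2}$$
Since $0$ is not $k$-critical for $f^u-2\mathbf e_u$, there are $c>0$ and nonzero points $z\to0$ with
$$2\lambda_u(z)\ge F_\sigma(z;f^u)+c|z|^k. \tag{5.3}$$

*General order.* Let $\Lambda_w$ be the Taylor polynomial of $\lambda_w$ of degree $k$ at $0$. By (5.1)–(5.3), for each neighbour $u$ the semialgebraic set
$$\Bigl\{z\ne0:\ \Lambda_u(z)>\sum_{w\sim v,\ w\ne u}|\Lambda_w(z)|\Bigr\}$$
accumulates at $0$. The norms of its points form a semialgebraic subset of $\mathbb R$, which therefore contains an interval $(0,\rho_u)$. Hence one small sphere meets all $\Delta$ of these sets.

Evaluating the $\Lambda_u$ at one point of the sphere from each set gives a strictly diagonally dominant matrix. So these $\Delta$ polynomials are linearly independent on the sphere. Restrictions of polynomials of degree at most $k$ to a sphere span a space of dimension at most $\binom{d+k}k-\binom{d+k-2}{k-2}$, which is the left side of (2.2).

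This proves (2.2). Its left side is at most $(d+k)^k/k!$, is $O(k^{d-1})$ for fixed $d$, and equals $(k+1)^2$ for $d=3$. The lower bounds in (i) and (iii) follow.

*Order two.* By (5.1), $F_\sigma(\cdot\,;f)$ has zero gradient at $0$ for every $f\in\mathcal B$, and its quadratic Taylor term $Q_f$ is positive semidefinite. By affinity, the $\Lambda_w$ with $w\ne v$ are quadratic forms.

By (5.3), there is $\xi_u$ with $\Lambda_u(\xi_u)=1$ and $0\le Q_{f^u}(\xi_u)<2$. By (5.2), $|\Lambda_w(\xi_u)|\le2/M$ for $w\ne u,v$. Since $|f_w-f^u_w|\le2M$ for these $w$, we get
$$|Q_f(\xi_u)-(f_u-1)|\le4|V|\qquad(f\in\mathcal B).$$
Choose $f\in\mathcal B$ with $f_u=M+1$ and all other entries outside $v$ equal to $1$. The seminorm $\|\cdot\|_u=Q_f^{1/2}$ satisfies
$$\|\xi_u\|_u>(\Delta-1)\sqrt{4|V|},\qquad \|\xi_w\|_u\le\sqrt{4|V|}\quad(w\sim v,\ w\ne u).$$
Suppose the $\xi_u$ satisfy a nontrivial linear relation. Take $u$ with the coefficient of largest modulus. The triangle inequality for $\|\cdot\|_u$ then gives a contradiction. Hence $d\ge\Delta$. ∎

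**Proof of Theorem 2.3(ii).** Suppose a faithful formulation exists in at most two variables. Adding the square of a new variable if necessary, we may assume $d=2$.

For each edge $e=uv$, choose $f^e$ with $f^e_u=0$, $f^e_v=1$ and all other entries in $(5,6)$. A generic choice makes every $f^e$ tie-free, and also every average $(f^e+f^{e'})/2$ with $e,e'$ disjoint. Fix $\sigma$ large enough for all of them.

Let $O_e$ be the component of the open set $\{F_\sigma(\cdot\,;f^e)<2\}$ that contains $z_v$. By coercivity it is bounded, so it contains a local minimizer of value at most $1$. By faithfulness, this minimizer is $z_u$. The set $O_e$ contains no other vertex.

If $e$ and $e'$ are disjoint, all entries of $(f^e+f^{e'})/2$ exceed $5/2$. By coercivity and faithfulness, so does the minimum of the corresponding penalty function. Affinity now gives $O_e\cap O_{e'}=\emptyset$.

Draw each edge $e$ as a polygonal arc in $O_e$, in general position. No two disjoint edges cross. The Hanani–Tutte theorem [14] states that a graph is planar if it has a drawing in which every two disjoint edges cross an even number of times. So $G$ is planar.

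Conversely, let $Z$ be a straight-line plane embedding of $G$. Extend the piecewise linear hat functions on $Z$ to bounded Lipschitz functions $\lambda_v$ on $\mathbb R^2$. Take Clarke's distance penalty [3],
$$F_\sigma=\sum_vf_v\lambda_v+\sigma\operatorname{dist}(\cdot,Z).$$
If $\sigma$ exceeds the Lipschitz constant of the sum, moving towards a nearest point of $Z$ strictly decreases $F_\sigma$. Its local minimizers are therefore those of its restriction to $Z$. For tie-free $f$, these are the discrete local minimizers. ∎

## 6. Applications to mixed problems and search engine advertising

Consider minimizing $f(x,v)$ over $X\times V$, where $X\subset\mathbb R^n$ and $f$ is continuous in $x$. Constraints on $x$ alone are included in $X$, and constraints on the discrete variables alone in $V$.

**Corollary 6.1.** *Take the formulation of Theorem 2.3(i), and suppose $\sigma>\operatorname{osc}f(x,\cdot)$ for all $x\in X$. Then $\Phi(x,z)=F_\sigma(z;f(x,\cdot))$ on $X\times\mathbb R^3$ has the same infimum as $f$. If $f(x^*,\cdot)$ is tie-free, the following are equivalent:*

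(a) *$(x^*,z^*)$ is a local minimizer of $\Phi$;*

(b) *$z^*=z_v$, where $v$ is a discrete local minimizer of $f(x^*,\cdot)$ and $x^*$ is a local minimizer of $f(\cdot,v)$ on $X$.*

**Proof.** The equality of infima and the implication from (a) to (b) follow from Theorem 2.3(i).

Assume (b). The vector $f(x^*,\cdot)$ lies in the interior of a simplex whose vertices are tie-free, have oscillation less than $\sigma$, and have $v$ as a discrete local minimizer. By affinity, $F_\sigma(z;g)\ge g_v$ for all $g$ in this simplex and all $z$ in one neighbourhood of $z_v$. Hence $\Phi(x,z)\ge f(x,v)\ge f(x^*,v)$ near $(x^*,z_v)$. ∎

**Product sets.** Let $V=D_1\times\dots\times D_m$ with $|D_i|=J_i$, as in [11], and let neighbours differ in one coordinate. Then $\Delta=\sum_i(J_i-1)$. This is the number of degrees of freedom left by the linear constraints in the formulation of [15]. When $\Delta\ge3$, it is exactly the optimal count for a $2$-faithful formulation. Order four needs only about the fourth root of $24$ times that count.

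**Advertising positions.** Suppose $K$ positions are assigned to distinct advertisers among $n>K$ candidates. A move exchanges two displayed advertisers, or replaces one by a candidate who is not displayed. The graph is connected and regular of degree
$$\Delta=\binom K2+K(n-K).$$
We allow arbitrary tie-free revenue functions, including interactions between advertisements.

For $n=100$ and $K=10$, we have $\Delta=945$. The graph is not planar, since its minimum degree exceeds five. Theorems 2.3 and 2.4 give the following counts.

| Requirement on the penalty function | Least number of variables |
|---|---|
| Faithful | 3 |
| 4-faithful | between 11 and 14 |
| 2-faithful | 945 |

The middle row follows from $\binom{13}4+\binom{12}3=935<945\le1001=\binom{14}4$.

## 7. Conclusions

For tie-free objectives, a polynomial exact penalty function in three variables can preserve the local minimizers of any finite connected neighbourhood structure. The maximum degree of the neighbourhood governs how flat its saddle points must be. At every even order $k$, we have determined the least dimension up to an additive error of $k$, and at order two we have determined it exactly when $\Delta\ge3$.

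We have not determined the sharp dimension at odd orders, or which planar graphs admit polynomial formulations in two variables. Degree bounds and constraints that couple continuous and discrete variables also remain to be studied.
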